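# The Energy Needed for Linear Speedup in High-Dimensional Compressed Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers distributed stochastic nonconvex optimization with compressors that have both a relative error, governed by a parameter $\varphi$, and an absolute error $\sigma_{\mathcal C}$. The absolute error is usually suppressed by magnifying the compressor input, and a recent linear speedup result uses an exponentially growing magnification. We determine how much is needed, measured by the *energy*, that is, the expected sum of the squared norms of the inputs. We assume smooth costs and bounded gradient variance, let the number of agents $n$ exceed a constant, and take the number of rounds $T$ and then the dimension to be large. In the worst case over such compressors, the least energy per agent that gives the rate $\mathcal O(1/\sqrt{nT})$ is $\Theta(\sigma_{\mathcal C}\varphi^{-2}\sqrt{nT})$ on complete graphs and square tori. It is larger by a factor $\Theta(\log n)$ on rings, and by a factor $\Theta(\log(1+D))$ on the worst graph of diameter at most $D$. The lower bounds hold for arbitrary protocols, even when all agents have the same data distribution. They are attained for heterogeneous data by an algorithm that knows the problem constants and uses a spanning tree and a shared random seed.

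## I. Introduction

Distributed optimization allows a network of agents to minimize a common cost through local computation and exchanges between neighbors [1]. With stochastic gradients, its main benefit is that the agents average out each other's noise. For smooth nonconvex costs, Lian *et al.* [2] obtained the rate $\mathcal O(1/\sqrt{nT})$, a property known as linear speedup. Arjevani *et al.* [3] showed that no first-order method makes better use of $nT$ samples in high dimension. Furthermore, Lu and De Sa [4] and Yuan *et al.* [5] showed that the graph affects only a lower-order term of the optimal number of rounds.

Since bandwidth is limited, messages are often compressed. Koloskova *et al.* [6] and Islamov *et al.* [7] established linear speedup for compressors with a relative error. For a server-based network, Huang *et al.* [8] and He *et al.* [9] proved nearly tight bounds on the number of rounds with such compressors, and Tyurin [10] studied optimal running times on graphs with bandwidth constraints. However, the lower bounds in [8], [9] cover only zero-respecting algorithms and involve no absolute error.

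Liao *et al.* [11] considered a class of compressors that has both kinds of error. The usual remedy for the absolute error is to divide the input by a decaying scale and to multiply the output by the same scale [11], [12]. Recently, Xie *et al.* [13] proposed the algorithm RCP-SGD and showed linear speedup for this class, with a leading term that does not depend on the graph. Their scale at iteration $k$ is $h_0^k$ with $h_0\in(0,1)$. The vector being scaled contains fresh gradient noise, so the compressor inputs grow exponentially whenever this noise persists. A milder scale would reduce the growth, but even inputs of constant size have total energy of order $T$. Because unlimited magnification removes any absolute error, robustness to this error has quantitative content only when the size of the inputs is accounted for. We therefore ask for the least energy that still gives linear speedup.

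The closest lower bounds concern a single estimation task. The communication needed to estimate a Gaussian mean was studied in [14]–[16]. Yang *et al.* [17] showed that distortion accumulates when a sum is passed once along a tree. Braverman *et al.* [18], [19] showed that a streaming algorithm needs logarithmic memory, summed over its passes, to approximate the majority of random bits. These works do not treat optimization, where the agents choose their queries and decide when to communicate.

Our contributions are the following.

1. We give an algorithm that achieves linear speedup on every connected graph and for every compressor in the class of [11], [13]. For large $T$, its energy per agent is $\mathcal O(\sigma_{\mathcal C}\varphi^{-2}\sqrt{nT}\,\Lambda)$, where $\Lambda$ is the average logarithmic subtree size of a spanning tree (Theorem 1). It needs the problem constants and a shared random seed.
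2. We prove that, for one compressor in the class and in sufficiently high dimension, every protocol needs energy $\Omega(\sigma_{\mathcal C}\varphi^{-2}\sqrt{nT})$ per agent for linear speedup, once $n$ and $T$ are large enough. On rings it needs a further factor $\log n$ (Theorem 2). Nonlinear coding, event triggering and two-way interaction are all allowed.
3. In this regime the two bounds match on complete graphs, square tori, rings, and the worst graph of each diameter (Theorem 3). Thus the graph enters the leading term of the energy, although it does not enter the leading term of the number of rounds.

Section II formulates the problem. Section III presents the algorithm and Section IV the lower bounds. Section V applies them to specific graphs, and Section VI concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Mutual information and Kullback–Leibler divergence are written $I(\cdot\,;\cdot)$ and $\mathrm{KL}(\cdot\|\cdot)$. A *spider with $\ell$ legs* is a tree formed by attaching $\ell$ disjoint paths to one vertex, called the hub.

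## II. Preliminaries and Problem Formulation

### A. Distributed Stochastic Optimization

The $n\ge2$ agents are the vertices of a connected undirected graph $\mathcal G$. They seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E\,F_i(x,\xi_i),\qquad x\in\mathbb R^d.$$

**Assumption 1.** Each $\nabla f_i$ is $L_f$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\zeta^2$, where $\zeta^2\ge2L_f\Delta$.

**Assumption 2.** The samples are independent across agents and rounds. For some $\sigma>0$ and all $i$ and $x$, we have $\mathbb E\nabla F_i(x,\xi_i)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

**Remark 1.** The constant $\zeta$ concerns only the initial point and enters our bounds through a logarithm. The local gradients may differ without bound elsewhere.

### B. Compression Method and Energy

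**Assumption 3.** For some $\varphi\in(0,1]$ and $\sigma_{\mathcal C}>0$,
$$\mathbb E\|\mathcal C(u)-u\|^2\le(1-\varphi)\|u\|^2+\sigma_{\mathcal C},\qquad\forall u\in\mathbb R^d.$$
Each call to $\mathcal C$ uses fresh independent randomness.

This is the class of [11], [13], after dividing the output by their known constant $r$.

**Definition 1 (Protocol).** In each round $t=1,\dots,T$, agent $i$ chooses a query $x_{i,t}$ and receives $\nabla F_i(x_{i,t},\xi_{i,t})$. It then chooses an input $u_{i,t}\in\mathbb R^d$, and the output $\mathcal C(u_{i,t})$ is observed by agent $i$ and its neighbors. Each choice is an arbitrary measurable function of the agent's earlier observations and of a random seed shared by all agents.

**Definition 2 (Accuracy and energy).** A protocol has *accuracy* $\varepsilon$ if $\mathbb E\min_{i,t}\|\nabla f(x_{i,t})\|^2\le\varepsilon$. Its *energy* is $\sum_{i,t}\mathbb E\|u_{i,t}\|^2$.

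**Remark 2.** Taking the best query makes the lower bounds stronger. By smoothness, bounds on the gradient at the average iterate and on the consensus error, as in [13], imply a bound on this accuracy. An agent with nothing to send uses the input $0$ at no cost. If $\mathcal C$ models an analog link, the energy is the usual transmit energy.

We will use the quantities
$$K=\frac{L_f\Delta}{\varepsilon},\qquad s=\frac{L_f\Delta\sigma^2}{\varepsilon^2T},\qquad \mathsf E_0=\frac{\sigma_{\mathcal C}}{\varphi^2}.$$
Up to constants, $K$ is the number of steps of exact gradient descent. A single agent needs about $L_f\Delta\sigma^2/\varepsilon^2$ samples [3], so $s$ is the *speedup*. Linear speedup means that $s$ is proportional to $n$.

## III. Compressed SGD Algorithm with Restarted Scaling

### A. Algorithm Description

We keep a geometric scale, but restart it for each vector and stop it at a random time. The procedure $\mathrm{Send}(v,H,\vartheta)$ transmits a vector $v$, given a nominal squared size $H>0$ and a precision $\vartheta\in(0,1)$. Starting from $r_0=v$, the sender iterates
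$$r_{t+1}=r_t-h_t\,\mathcal C(r_t/h_t),\qquad h_t^2=\frac{\varphi H}{2\sigma_{\mathcal C}}\Big(1-\frac\varphi2\Big)^t.\tag{1}$$
Let $R=\lceil6/\varphi\rceil$. After $jR$ calls, the neighbors know $v^{(j)}=v-r_{jR}$, which is the sum of the rescaled outputs.

Put $j_0=1+\lceil\log_{16}(1/\vartheta)\rceil$ and $j_1=\lceil\log_{16}n\rceil$. A fresh integer $G\ge0$ with $\mathbb P\{G\ge j\}=2^{-j}$ is read from the seed. The sender stops after $(j_0+\min\{G,j_1\})R$ calls, and the procedure returns
$$\hat v=v^{(j_0)}+\sum_{j=1}^{\min\{G,j_1\}}2^j\big(v^{(j_0+j)}-v^{(j_0+j-1)}\big).\tag{2}$$

Fix a spanning tree $\mathcal T$ of $\mathcal G$, and label its root as agent 1. Let $D_{\mathcal T}$ be its height and let $n_i$ be the size of the subtree $\mathcal T_i$ rooted at $i$. Define
$$\Lambda_{\mathcal T}=\frac1n\sum_{i=1}^n\log(2n_i).$$

**Algorithm 1.** Set $\alpha=10^{-4}$, $N=\lceil8K\rceil$, $B=\lceil\sigma^2/(\alpha n\varepsilon)\rceil$, $z_0=1+\zeta^2/\varepsilon$, and $z_k=1$ for $k\ge1$. Initialize $x_{i,0}=\hat x_{i,0}=\hat S_{i,-1}=0$. For each epoch $k=0,\dots,N-1$:

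1. Each agent $i$ computes the average $g_{i,k}$ of $B$ stochastic gradients at $x_{i,k}$.
2. From the leaves to the root, agent $i$ forms $S_{i,k}=g_{i,k}+\sum_{l\text{ child of }i}\hat S_{l,k}$. If $i\ne1$, it and its parent set
$$\hat S_{i,k}=\hat S_{i,k-1}+\mathrm{Send}\big(S_{i,k}-\hat S_{i,k-1},\ nn_i\varepsilon z_k,\ \alpha/(n_iz_k)\big).$$
3. The root sets $x_{1,k+1}=x_{1,k}-S_{1,k}/(2nL_f)$.
4. From the root to the leaves, agent $i$ and its children set
$$\hat x_{i,k+1}=\hat x_{i,k}+\mathrm{Send}\big(x_{i,k+1}-\hat x_{i,k},\ \varepsilon/L_f^2,\ \alpha/n_i^4\big),$$
and each child $l$ takes $x_{l,k+1}=\hat x_{i,k+1}$.

Agents at the same depth transmit in parallel, in a time slot long enough for any value of $G$.

### B. Convergence and Energy Analysis

**Theorem 1.** Suppose Assumptions 1–3 hold and $0<\varepsilon\le L_f\Delta$. Then Algorithm 1 satisfies $\frac1N\sum_{k<N}\mathbb E\|\nabla f(x_{1,k})\|^2\le\varepsilon$. Its number of rounds and its energy are at most
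$$C\Big(\frac{K\sigma^2}{n\varepsilon}+\frac{D_{\mathcal T}}{\varphi}(K\log n+\log z_0)\Big)\qquad\text{and}\qquad Cn\,\mathsf E_0\big(K\Lambda_{\mathcal T}+\log z_0\big),$$
respectively.

*Proof:* See Appendix C.

**Remark 3.** Repeated compression of a residual is due to [8], and sending differences from a shared estimate is standard [6], [20]. The correction (2) is the randomized telescoping of Rhee and Glynn [21], and multilevel corrections were applied to biased compressors in [22]. Here the correction makes the errors of different agents add in variance. A precision of order $1/n_i$ then suffices in Step 2, and this choice produces $\Lambda_{\mathcal T}$.

## IV. Linear Speedup Requires Energy

### A. Lower Bounds for Arbitrary Protocols

Consider the compressor
$$\mathcal C_\star(u)=\varphi u+\sqrt{\sigma_{\mathcal C}/d}\;Z,\qquad Z\sim\mathcal N(0,I_d).$$
Its mean squared error is $(1-\varphi)^2\|u\|^2+\sigma_{\mathcal C}$, so it satisfies Assumption 3.

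**Theorem 2.** There are absolute constants $c,C>0$ and a polynomial $d_0$ such that the following holds whenever $K\ge C$, $s\ge C$ and $d\ge d_0(n,T,K,s)$. Suppose that a $T$-round protocol using $\mathcal C_\star$ has accuracy $\varepsilon$ and energy at most $\mathsf E$ on every problem that satisfies Assumptions 1 and 2 and in which all agents have the same loss and data distribution.

(i) On every graph, $\mathsf E\ge c\,\mathsf E_0Ks$.

(ii) On a spider with $\ell$ legs, $\mathsf E\ge c\,\mathsf E_0Ks\log(2+s/\ell)$. On a path or a ring, this holds with $\ell=1$.

*Proof:* See Appendix D.

**Remark 4.** The proof bounds the information in the messages, so it also applies to bits. If $\mathcal C_\star$ is replaced by an error-free link carrying binary strings, then in case (ii) the expected total number of bits is at least $c\,dKs\log(2+s/\ell)$ (Appendix D). To the best of our knowledge, this logarithm was not previously known to be necessary for stochastic optimization.

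### B. Proof Sketch

We construct a cost whose stationary points can be reached only by estimating about $K$ hidden vectors, one after another. Chains of hidden random directions come from [3], [23]. Our construction reuses one block of at least $d/2$ coordinates for all these estimation tasks, so that each has dimension of order $d$. Smaller blocks record which tasks have been completed.

A typical task lasts about $T/K$ rounds, so it needs the samples of about $s$ agents. A successful estimate must be correlated with the sum of their noises, as in fingerprinting arguments [24]. This requires information of order $ds$, in line with [14]–[16], and gives part (i).

For part (ii), we cut the legs into segments of length $3h$. Information about the middle third of a segment must cross one of its ends. We show that this costs order $ds$ for each $h=3,9,27,\dots$ up to order $s/\ell$. Summing over scales is the idea behind the streaming bound in [18]. Here a telescoping identity shows that the costs add under unrestricted two-way interaction.

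## V. Examples

The experiments in [13] use a complete graph, a torus and a ring. We now determine the optimal energy on each. Let $\mathsf E^*$ be the infimum of all $\mathsf E$ for which some $T$-round protocol has accuracy $\varepsilon$ and energy at most $\mathsf E$ for all problems and compressors satisfying Assumptions 1–3.

**Theorem 3.** Let $\varepsilon=A\sigma\sqrt{L_f\Delta/(nT)}$, where $A\ge C$ and $n\ge CA^2$ for a sufficiently large absolute constant $C$. For all sufficiently large $T$ and all $d$ as in Theorem 2,
$$\frac{\mathsf E^*}{n}=\Theta\Big(\frac{\sigma_{\mathcal C}}{\varphi^2}\cdot\frac{\sqrt{nTL_f\Delta}}{\sigma}\cdot\Lambda\Big).$$
The implied constants depend only on $A$, and $\Lambda$ is given below.

| Graph | $\Lambda$ |
|---|---|
| Complete graph | $1$ |
| $\sqrt n\times\sqrt n$ torus | $1$ |
| Ring or path | $\log n$ |
| Worst graph of diameter at most $D$, for $1\le D<n$ | $\log(1+D)$ |

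*Proof:* See Appendix E.

**Remark 5.** For a fixed network, the optimal average energy per round decays like $T^{-1/2}$. The exponential energy in [13] can therefore be reduced to order $\sqrt T$, and no further in high dimension.

**Remark 6.** Xie *et al.* [13] also transform a compressor by replacing its output with $0$ with probability $q$. This changes $(\varphi,\sigma_{\mathcal C})$ into $((1-q)\varphi,(1-q)\sigma_{\mathcal C})$, so the energy bound of Theorem 1 holds with $\mathsf E_0/(1-q)$. Theorem 2 holds with the same factor for the transformed $\mathcal C_\star$ (Appendix D). Hence the transformation multiplies the optimal energy in Theorem 3 by $\Theta(1/(1-q))$. We make no claim about its privacy.

## VI. Conclusion

We determined, up to constants, the energy needed for linear speedup with relative and absolute compression errors, for long horizons and in high dimension, on several families of graphs. Rings need a factor $\log n$ more than tori and complete graphs, whatever coding is used. The exact factor for an arbitrary graph, the behavior in low dimension, and the Polyak–Łojasiewicz case are not settled here.

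## Appendix A. Supporting Lemmas

**Lemma 1.** Let $Z,Z_1,\dots,Z_l$ have the law $\mathcal N(0,I_m)$.

(a) $\mathbb E\|\mathbb E[Z\mid Y]\|^2\le2I(Z;Y)$ for every random variable $Y$.

(b) If $l\le m/2$, then $\mathbb E\max_i\|Z_i\|^2\le2m$.

(c) $\mathbb P\{\|Z/\sqrt m-a\|\le1/2\}\le4/m$ for every fixed $a$.

*Proof:* By the Donsker–Varadhan formula with a linear test function, a law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I_m)$. This gives (a). Since $\|Z\|^2$ has mean $m$ and variance $2m$, the expectation in (b) is at most $m+\sqrt{2ml}$. In (c), Anderson's inequality reduces the claim to $a=0$, where it follows from Chebyshev's inequality. ∎

**Lemma 2.** Suppose Assumption 3 holds, and put $V=\|v\|^2+H$. Given its input, $\mathrm{Send}(v,H,\vartheta)$ satisfies
$$\mathbb E\|\hat v-v\|^2\le\vartheta V,\qquad\|\mathbb E\hat v-v\|^2\le\vartheta V/n.$$
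It takes at most $C\varphi^{-1}\log(2n/\vartheta)$ rounds, and its energy is at most $C\mathsf E_0\log(2/\vartheta)V/H$. For any fixed set of at most $n$ executions in Algorithm 1, indexed by $l$,
$$\mathbb E\Big\|\sum_l(\hat v_l-v_l)\Big\|^2\le4\sum_l\vartheta_l\,\mathbb EV_l.\tag{3}$$

*Proof:* Define the sequence (1) for all $t$, independently of $G$. Assumption 3 gives $\mathbb E\|r_{t+1}\|^2\le(1-\varphi)\mathbb E\|r_t\|^2+h_t^2\sigma_{\mathcal C}$. By induction, $\mathbb E\|r_t\|^2\le(1-\varphi/2)^tV$. Each call therefore has energy at most $2\sigma_{\mathcal C}V/(\varphi H)$. The number of calls is at most $(j_0+j_1)R$, and its mean is at most $(j_0+1)R$. This proves the bounds on rounds and energy.

Since $(1-\varphi/2)^R\le1/16$, we have $\mathbb E\|v-v^{(j)}\|^2\le16^{-j}V$. The bias bound follows from $\mathbb E\hat v=\mathbb Ev^{(j_0+j_1)}$. By Minkowski's inequality,
$$\big(\mathbb E\|\hat v-v\|^2\big)^{1/2}\le4^{-j_0}\sqrt V\Big(1+5\sum_{j\ge1}2^{j/2}4^{-j}\Big)\le4^{1-j_0}\sqrt V\le\sqrt{\vartheta V}.$$

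For (3), order the executions by starting time, breaking ties arbitrarily. Split each error into its conditional mean and a martingale difference. The martingale differences are orthogonal, and the sum of the means is bounded by Cauchy–Schwarz and the bias bound. Each of the two sums has second moment at most $\sum_l\vartheta_l\mathbb EV_l$. ∎

## Appendix B. Auxiliary Results

### A. The Hard Cost Function

Fix $C^\infty$ functions $g,\psi,\varrho$ on $\mathbb R$ with the following properties.

- $g$ is nonincreasing, equals $1$ on $(-\infty,1/4]$ and equals $0$ on $[1/2,\infty)$.
- $\psi$ is nondecreasing, is constant on $(-\infty,1/16]$ and on $[1/2,\infty)$, and has $\psi'\ge1$ on $[1/8,1/4]$.
- $\varrho(r)=r$ for $r\le3$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[4,\infty)$.

Put $b(r)=g(2r)^2$, $\beta=1/(64\|g'\|_\infty)\le1/256$ and $\Gamma=16\|b'\|_\infty+2$. In any dimension, let $\rho(y)=\varrho(\|y\|)y/\|y\|$, with $\rho(0)=0$. Then $\|\rho\|\le4$, the Jacobian $\rho'$ is symmetric with norm at most $1$, and the second derivative is bounded by an absolute constant. Considering $\|y\|\le3$ and $\|y\|>3$ separately gives
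$$\|y-\rho'(y)a\|\ge\min\{\|y-a\|,1\}\qquad\text{if }\|a\|\le2.\tag{4}$$

Write $x=(w_1,\dots,w_J,y)$ with $w_j\in\mathbb R^p$ and $y\in\mathbb R^m$. The parameters of the cost are vectors $v_j\in\mathbb R^p$ and $\theta_j\in\mathbb R^m$. We call them *regular* if all have norm at most $2$ and $\|\theta_j-\theta_k\|>1$ for $j\ne k$. Let
$$r_j=\|w_j-v_j\|,\quad b_0=1,\quad b_j=b(r_j),\quad g_j=g(\|y-\theta_j\|),\quad\chi_j=b_{j-1}\prod_{k=j}^J(1-b_k).$$
A sample $\xi$ consists of independent vectors $\xi^1,\dots,\xi^J\sim\mathcal N(0,I_m/m)$. For $\gamma>0$, define
$$\bar F(x,\xi)=\frac{\|y\|^2}2-\sum_{j=1}^J\chi_j\langle\theta_j+\gamma\xi^j,\rho(y)\rangle+\sum_{j=1}^J\Big[\Gamma\psi(r_j)+\frac\beta2\|w_j\|^2-\beta g_j\langle v_j,\rho(w_j)\rangle\Big],\tag{5}$$
and let $\bar f=\mathbb E\bar F$. If $w_{j-1}$ is the last block at its target, then $y$ is pulled toward $\theta_j$. Once $y$ is near $\theta_j$, the block $w_j$ is pulled toward $v_j$.

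**Lemma 3.** For regular parameters and $m\ge CJ^2$, the following hold with an absolute constant $C_1$.

(a) $\nabla\bar f$ is $C_1$-Lipschitz, and $\bar f(0)-\inf\bar f\le C_1J$.

(b) $\nabla\bar F$ is unbiased and has variance at most $2\gamma^2$.

(c) $\|\nabla\bar f(x)\|\ge\beta/4$ whenever $r_J>1/2$.

*Proof:* **(a)** The quadratic terms and the terms $\Gamma\psi(r_j)$ have a bounded block-diagonal Hessian. Near any point, at most one $g_j$ is nonzero, and the corresponding term has a bounded Hessian. It remains to treat $P=\sum_j\chi_jP_j$, where $P_j=\langle\theta_j,\rho(y)\rangle$. Note that $|P_j|\le8$ and $\|\nabla P_j\|\le2$.

Mark each index $k\in\{0,\dots,J\}$ independently with probability $b_k$, and put $P_{J+1}=0$. Then $P$ is the expectation of $P_{k+1}$, where $k$ is the last marked index. In particular, $P$ is multilinear in the $b_k$. Write $\partial_k=\partial/\partial b_k$, $\pi_k=\prod_{i>k}(1-b_i)$ and $\pi_{kl}=\prod_{i>k,\,i\ne l}(1-b_i)$. For $1\le k<l$,
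$$|\partial_kP|\le16\pi_k,\qquad\|\nabla_y\partial_kP\|\le4\pi_k,\qquad|\partial_k\partial_lP|\le16\pi_{kl}.$$
Moreover, $\sum_kb_k\pi_k\le1$ and $\sum_{k<l}b_kb_l\pi_{kl}\le1$, because both are sums of probabilities of disjoint events. Since $\|\nabla b_k\|^2\le Cb_k$, the off-diagonal blocks of $\nabla^2P$ have bounded total Frobenius norm. Its diagonal blocks $\partial_kP\,\nabla^2b_k$ and $\sum_j\chi_j\nabla^2P_j$ have bounded operator norm. This proves smoothness.

The quadratic terms of $\bar f$ are nonnegative and vanish at $0$. The remaining terms have total absolute value at most $CJ$, which gives the second claim.

**(b)** The gradient is affine in $\xi$, so it is unbiased. Its $y$-part has variance at most $\gamma^2\sum_j\chi_j^2\le\gamma^2$. Its $w$-part has variance at most $16\gamma^2m^{-1}\sum_j\|\nabla\chi_j\|^2\le C\gamma^2J^2/m$.

**(c)** If some $r_k$ lies in $[1/8,1/4]$, then
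$$\|\nabla_{w_k}\bar f\|\ge\Gamma-16\|b'\|_\infty-\beta(9/4+2)\ge1.$$
Otherwise every $b_k$ is locally constant and equal to $0$ or $1$, and $b_J=0$. Let $j-1$ be the last index with $b_{j-1}=1$. Then $\chi_j=1$, all other $\chi_k$ vanish, and $r_j>1/4$.

If $\|y-\theta_j\|\ge1/4$, then (4) gives $\|\nabla_y\bar f\|\ge1/4-8\beta\|g'\|_\infty=1/8$. If not, then $g_j=1$ and
$$\nabla_{w_j}\bar f=\Gamma\psi'(r_j)\frac{w_j-v_j}{r_j}+\beta\big(w_j-\rho'(w_j)v_j\big).$$
For $\|w_j\|\le3$, both terms are nonnegative multiples of $w_j-v_j$, so the norm is at least $\beta/4$. For $\|w_j\|>3$, the first term vanishes and the second has norm at least $\beta$. ∎

### B. Estimating One Hidden Vector

In this subsection, $\mathcal C$ may be any memoryless channel. Fix a law $Q$ on its outputs, and define the *information cost* of an input $u$ as $\kappa(u)=\mathrm{KL}(\mathcal C(u)\|Q)$, assumed finite. We add an *idle* input whose output has law $Q$ and whose cost is zero.

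Consider the following task, with $\theta\sim\mathcal N(0,I_m/m)$. In each of $\tau$ rounds, agent $i$ receives a sample $\theta+\gamma\xi_{i,t}$, with fresh noise $\xi_{i,t}\sim\mathcal N(0,I_m/m)$. It then transmits as in Definition 1 and privately records a guess. The agents follow deterministic rules. They *succeed with budget* $\mathcal B>0$ if some guess is within $1/2$ of $\theta$ at a time when the total information cost so far is at most $\mathcal B$.

**Lemma 4.** Let $s_0=\gamma^2/(\tau+1)\ge C$, and let $m$ exceed a suitable polynomial in $n,\tau,\gamma$. If the agents succeed with budget $\mathcal B$ with probability at least $1/8$, then $\mathcal B\ge cms_0$. On a spider with $\ell$ legs, $\mathcal B\ge cms_0\log(2+s_0/\ell)$.

*Proof:* **(i) Enforcing the budget and selecting one guess.** Give the agents a public board. Before each transmission, every agent computes its own cumulative cost $a$, including the intended input, and posts $\min\{\lfloor na/\mathcal B\rfloor,n+1\}$. Once the posts of a round sum to more than $n$, all agents use the idle input from that round on. This never happens while the total cost is at most $\mathcal B$, and it keeps the total cost at most $2\mathcal B$.

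After round $\tau$, each agent receives one more sample. A nonzero guess $y$ *passes* if the inner product of $y/\|y\|$ with its owner's new sample is at least $1/4$. Each agent posts whether it has a passing guess. The first such agent is the *winner*, and $\hat\theta$ is its first passing guess, normalized to unit length. If there is no winner, let $\hat\theta=0$.

Let $\Xi$ be the largest absolute noise term in these at most $n\tau$ tests, so that $\mathbb E\Xi^2\le n\tau\gamma^2/m$. If $\|y-\theta\|\le1/2$ and $\|\theta\|\ge3/4$, then $\langle y/\|y\|,\theta\rangle\ge\sqrt5/4$, and $y$ passes unless $\Xi>1/4$. Whenever there is a winner, $\langle\hat\theta,\theta\rangle\ge1/4-\Xi$. For large $m$, it follows that
$$\mathbb E\langle\hat\theta,\theta\rangle\ge c_0:=1/64.$$

Let $W_i=\sqrt{m/(\tau+1)}\sum_{t\le\tau+1}\xi_{i,t}$. These are independent standard Gaussian vectors, independent of $\theta$. The centered Gaussian vector $\theta-\gamma^{-1}\sum_{i,t}\xi_{i,t}$ is uncorrelated with every sample, and is therefore independent of $\hat\theta$. Hence
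$$\mathbb E\Big\langle\hat\theta,\sum_iW_i\Big\rangle=\sqrt{s_0m}\;\mathbb E\langle\hat\theta,\theta\rangle\ge c_0\sqrt{s_0m}.\tag{6}$$
The left side is at most $\sqrt{nm}$, so $c_0^2s_0\le n$.

**(ii) Information bounds.** From now on, all mutual informations are conditional on $\theta$. Let $X_i$ be the samples of agent $i$, let $Y_i$ be the outputs of its transmissions, and let $\kappa_i$ be its expected total cost. For a set $U$ of agents, write $Y_U=(Y_i)_{i\in U}$ and $\kappa_U=\sum_{i\in U}\kappa_i$. Let $\Sigma$ be the content of the board, and let $\nu=n\tau\log(n+2)+n\log2$ be the logarithm of its number of possible values. For disjoint sets $U$ and $U'$,
$$I(X;\Sigma,Y_U)\le\kappa_U+\nu,\qquad I(Y_U;Y_{U'}\mid\Sigma)\le\kappa_{U\cup U'}+\nu.\tag{7}$$

To see this, compare the law of $(\Sigma,Y_U)$ given $(\theta,X)$ with the product of the uniform law and copies of $Q$. Apply the chain rule in time order. The conditional law of each output is a mixture of laws $\mathcal C(u)$, so by convexity the expected divergence is at most $\kappa_U+\nu$. This gives the first bound. For the second, apply the same estimate to $U\cup U'$ and remove the conditioning on $X$ by convexity. Under the reference law, $Y_U$ and $Y_{U'}$ are independent given $\Sigma$, so the divergence dominates their conditional mutual information.

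**(iii) Cutting the graph.** Delete any set of edges, and let $U$ be the set of their endpoints. For a resulting component $A$, let $\partial A$ be the set of endpoints of the deleted edges that touch $A$. Put $\mathcal Y=(\theta,\Sigma,Y_U)$.

Given $\theta$, the law of $(X,Y,\Sigma)$ has a density with respect to the product of the sample laws, copies of $Q$, and counting measure. This density has one factor per agent, consisting of its channel densities and the indicators that its posts are correct. The factor of agent $i$ depends only on $X_i$, $\Sigma$, and the outputs of $i$ and its neighbors. Consequently:

> Given $\mathcal Y$, the families $(X_i,Y_i)_{i\in A}$ of different components are independent. The conditional law of each depends only on $(\theta,\Sigma,Y_{\partial A})$.

In at most $n^2$ components $A$, choose a subset $M_A$ of size $h$. Put $S_A=\sum_{i\in M_A}W_i$, with $S_A=0$ for the other components, and let $\mu_A=\mathbb E[S_A\mid\mathcal Y]$. For $A\ne A'$, conditional independence gives $\mathbb E\langle\mu_A,\mu_{A'}\rangle=\mathbb E\langle S_A,S_{A'}\rangle=0$. Lemma 1(a) gives $\mathbb E\|\mu_A\|^2\le2h\,I(W_{M_A};\Sigma,Y_{\partial A})$.

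The winner's component $A^*$ is determined by $\Sigma$, and $\hat\theta$ is determined by $\mathcal Y$ and the variables of $A^*$. If there is no winner, choose any fixed component as $A^*$. By conditional independence,
$$\mathbb E\Big\langle\hat\theta,\sum_A(S_A-\mu_A)\Big\rangle=\mathbb E\langle\hat\theta,S_{A^*}-\mu_{A^*}\rangle\le\big(\mathbb E\|S_{A^*}\|^2\big)^{1/2}\le\sqrt{2hm},$$
where the last step uses Lemma 1(b). Combining these estimates,
$$\mathbb E\Big\langle\hat\theta,\sum_AS_A\Big\rangle\le\Big(2h\sum_AI(W_{M_A};\Sigma,Y_{\partial A})\Big)^{1/2}+\sqrt{2hm}.\tag{8}$$

**(iv) Arbitrary graphs.** Delete all edges and take $h=1$. Since the $W_i$ are independent, the sum of informations in (8) is at most $I(X;\Sigma,Y)\le2\mathcal B+\nu$. By (6),
$$c_0\sqrt{s_0m}\le\sqrt{4\mathcal B+2\nu}+\sqrt{2m}.$$
For large $s_0$ and $m$, this gives $\mathcal B\ge cms_0$.

**(v) One scale on a spider.** Extend every leg to length $4n+1$ with agents that receive samples, stay idle and are ignored by the others. Their vectors $W_i$ are independent of $\hat\theta$. On a given leg, number the agents by their distance from the hub. Let edge $a$ join agents $a$ and $a+1$, and put $\Pi_a=(Y_a,Y_{a+1})$.

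Let $\mathcal H$ be the set of $h\in\{3,9,27,\dots\}$ with $h\le c_0^2s_0/(144\ell)$. By (i), every such $h$ is at most $n$. For $h\in\mathcal H$ and $1\le a\le n$, let $M_{a,h}=\{a+h+1,\dots,a+2h\}$, and define
$$\mathcal J_h=\sum_{\text{legs}}\ \sum_{a=1}^nI\big(W_{M_{a,h}};\Sigma,\Pi_a,\Pi_{a+3h}\big).$$
Each original agent at distance more than $2h$ from the hub belongs to exactly $h$ of the sets $M_{a,h}$. There are at most $3h\ell$ other original agents, and each belongs to at most $h$ sets. Thus (6) gives
$$\frac1h\sum_{\text{legs}}\sum_{a=1}^n\mathbb E\Big\langle\hat\theta,\sum_{i\in M_{a,h}}W_i\Big\rangle\ge c_0\sqrt{s_0m}-\sqrt{3h\ell m}.\tag{9}$$

Group the values of $a$ by their residue modulo $3h$. For one residue, delete the edges $a$ and $a+3h$ on every leg. The sets $M_{a,h}$ then lie in distinct components, so (8) applies. Summing over the $3h$ residues and using Cauchy–Schwarz bounds the left side of (9) by $\sqrt{6\mathcal J_h}+3\sqrt{2hm}$. Since $\sqrt3+3\sqrt2<6$ and $6\sqrt{h\ell}\le c_0\sqrt{s_0}/2$, we obtain
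$$\mathcal J_h\ge c_0^2s_0m/24,\qquad\forall h\in\mathcal H.\tag{10}$$

**(vi) Adding the scales.** With $e=a+3h$, a term of $\mathcal J_h$ equals
$$I(W_{M_{a,h}};\Sigma,\Pi_a)+I(W_{M_{a,h}};\Pi_e\mid\Sigma,\Pi_a).\tag{11}$$
For fixed $a$, the sets $M_{a,h}$ with $h\in\mathcal H$ are disjoint. By independence and (7), the first terms of (11) sum over $h$ to at most $\kappa_a+\kappa_{a+1}+\nu$.

For the second terms, fix $e$. Let $\Phi(h)=I(\Pi_{e-h};\Pi_e\mid\Sigma)$, which is finite for $h\ge3$ by (7). Deleting edge $e-h$ separates $M_{a,h}$ and edge $a$ from edge $e$. By (iii) and the chain rule,
$$\Phi(h)=I(W_{M_{a,h}},\Pi_a,\Pi_{e-h};\Pi_e\mid\Sigma)\ge\Phi(3h)+I(W_{M_{a,h}};\Pi_e\mid\Sigma,\Pi_a).$$
This holds for all $h=3,9,\dots$ with $a=e-3h\ge1$. The second terms of (11) therefore sum over $h$ to at most
$$\Phi(3)\le\kappa_{e-3}+\kappa_{e-2}+\kappa_e+\kappa_{e+1}+\nu.$$

Summing over all legs, all $a\le n$ and all $e\le4n$ gives $\sum_{h\in\mathcal H}\mathcal J_h\le12\mathcal B+5n^2\nu$. For large $m$, (10) yields $\mathcal B\ge cms_0|\mathcal H|$. Together with (iv), we conclude that $\mathcal B\ge cms_0(1+|\mathcal H|)\ge cms_0\log(2+s_0/\ell)$. ∎

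## Appendix C. The Proof of Theorem 1

Replacing $f_i(x)$ by $(L_f/\varepsilon)f_i(\sqrt\varepsilon x/L_f)$ does not change the compressor inputs. We may therefore assume $L_f=\varepsilon=1$ and $\Delta=K$. For a random sequence $(a_k)$, define
$$|a_k|_N=\Big(\frac1N\sum_{k=0}^{N-1}\mathbb E\|a_k\|^2\Big)^{1/2}.$$
This is a norm, and delaying a sequence by one step, with first term zero, does not increase it. All second moments below are finite, by induction over the steps of the algorithm. Put $\delta=|x_{1,k+1}-x_{1,k}|_N$, and recall that $\sqrt\alpha=0.01$.

**(i) Errors in Step 4.** Let $p_{i,k}=\hat x_{i,k+1}-x_{i,k+1}$ and $p_{i,-1}=0$. Let $P$ be the largest sum of the norms $|p_{i,k}|_N$ along a path starting at the root. The difference $x_{i,k+1}-x_{1,k+1}$ is the sum of $p_{l,k}$ over the strict ancestors $l$ of $i$. Hence $|x_{i,k}-x_{1,k}|_N\le P$, and both $|x_{i,k+1}-x_{i,k}|_N$ and $|x_{i,k+1}-\hat x_{i,k}|_N$ are at most $\delta+2P$.

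By Lemma 2, $|p_{i,k}|_N\le0.01\,n_i^{-2}(\delta+2P+1)$. Subtree sizes strictly decrease along a path, so $\sum n_i^{-2}\le2$ on it. Therefore
$$P\le0.03(\delta+1).\tag{12}$$

**(ii) Errors in Step 2.** For $i\ne1$, let $e_{i,k}=\hat S_{i,k}-S_{i,k}$ and $w_{i,k}=S_{i,k}-\hat S_{i,k-1}$. With $g_{l,-1}=e_{l,-1}=0$,
$$w_{i,k}=\sum_{l\in\mathcal T_i}(g_{l,k}-g_{l,k-1})+\sum_{l\in\mathcal T_i\setminus\{i\}}e_{l,k}-\sum_{l\in\mathcal T_i}e_{l,k-1}.\tag{13}$$
Put $W=\max_{i\ne1}|w_{i,k}/\sqrt{nn_iz_k}|_N$. For any set $U$ of agents, (3) and the choice of $B$ give
$$\Big|\sum_{l\in U\setminus\{1\}}e_{l,k}\Big|_N\le0.02\sqrt{n|U|}\,(W+1),\qquad\Big|\sum_{l\in U}\big(g_{l,k}-\nabla f_l(x_{l,k})\big)\Big|_N\le0.01\sqrt{n|U|}.\tag{14}$$
In (13), the exact gradients contribute at most $n_i(\delta+2P)$ over the epochs $k\ge1$. At $k=0$ they contribute a vector of norm at most $\zeta\sqrt{nn_i}\le\sqrt{nn_iz_0}$. Thus
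$$W\le\delta+2P+1+0.02+0.04(W+1),$$
and (12) gives $W+1\le3(\delta+1)$. The same argument for epoch $0$ alone has no term $\delta+2P$, and gives $\mathbb E\|w_{i,0}\|^2\le4nn_iz_0$.

**(iii) Descent.** Let $\omega_k=S_{1,k}/n-\nabla f(x_{1,k})$. Since $S_{1,k}=\sum_lg_{l,k}+\sum_{l\ne1}e_{l,k}$, (12) and (14) give
$$|\omega_k|_N\le P+0.01+0.02(W+1)\le0.1(\delta+1).$$
By smoothness and the step size $1/2$,
$$f(x_{1,k+1})\le f(x_{1,k})-\tfrac14\|\nabla f(x_{1,k})\|^2-\tfrac12\|x_{1,k+1}-x_{1,k}\|^2+\tfrac14\|\omega_k\|^2.$$
Summing over $k$ yields
$$|\nabla f(x_{1,k})|_N^2+2\delta^2\le4K/N+0.02(\delta^2+1).$$
Since $4K/N\le1/2$, both $|\nabla f(x_{1,k})|_N$ and $\delta$ are at most $1$. This proves the convergence bound.

**(iv) Energy and rounds.** By (i), (ii) and $\delta\le1$, the ratios $\mathbb EV/H$ of each agent sum to at most $CN$ over all its executions of Send. In Step 2 of epoch $0$, the ratio is at most $5$. By Lemma 2, agent $i$ spends at most $C\mathsf E_0(N\log(2n_i)+\log z_0)$. Summing over $i$ gives the energy bound. Epoch $k$ takes at most $B+CD_{\mathcal T}\varphi^{-1}\log(2nz_k)$ rounds, which gives the bound on rounds. ∎

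## Appendix D. The Proof of Theorem 2

We work with a general channel as in Appendix B. Let $\mathcal I>0$ bound the expected total information cost of the protocol on every problem in the statement.

**(i) The random problem.** Put
$$a=\frac{8\sqrt\varepsilon}\beta,\quad J=\Big\lfloor\frac{L_f\Delta}{C_1^2a^2}\Big\rfloor,\quad\gamma^2=\frac{\sigma^2}{2a^2},\quad p=\Big\lfloor\frac d{2J}\Big\rfloor,\quad m=d-Jp\ge\frac d2.$$
Since $K\ge C$, we have $J\ge cK$. Draw all $v_j\sim\mathcal N(0,I_p/p)$ and $\theta_j\sim\mathcal N(0,I_m/m)$ independently. Give every agent the loss
$$F(x,\xi)=\frac{C_1a^2}{L_f}\,\bar F\Big(\frac{L_fx}{C_1a},\xi\Big).$$
We describe queries in the coordinates of (5).

By Chebyshev's inequality, the parameters are regular except with probability $CJ^2/p$. For regular parameters, Lemma 3 verifies Assumptions 1 and 2, where we use $\|\nabla f(0)\|^2\le2L_f\Delta\le\zeta^2$. It also gives $\|\nabla f\|^2\ge4\varepsilon$ whenever $r_J>1/2$. Two applications of Markov's inequality show that, for regular parameters, the following event has probability at least $1/2$: some query has $r_J\le1/2$, and the total information cost is at most $4\mathcal I$.

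**(ii) An auxiliary run.** For $1\le j\le J+1$, obtain $\bar F^{(j)}$ from (5) by replacing $b_k$ and $g_k$ with $0$, and $\psi(r_k)$ with $\psi(1/2)$, for all $k\ge j$. This function does not involve $v_k$ for $k\ge j$ or $\theta_k$ for $k>j$. It involves $\theta_j$ and $\xi^j$ only through $\theta_j+\gamma\xi^j$.

Run the protocol with the same randomness and a stage counter that starts at $0$. In each round, the counter is updated once, after the queries are chosen and before they are answered. In round 1 it becomes $1$. Later it moves from $j\le J$ to $j+1$ if some query has $\|y-\theta_j\|\le1/2$. The queries are then answered using $\bar F^{(j)}$, where $j$ is the updated counter.

Call a query chosen at counter value $j$ *premature* if $r_k\le1/2$ for some $k\ge j$, or $\|y-\theta_k\|\le1/2$ for some $k>j$. The run up to that choice, including the event that the counter equals $j$, does not depend on these $v_k$ and $\theta_k$. By Lemma 1(c), a premature query occurs with probability at most $8nTJ/p$.

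If no query is premature, every answer equals the true stochastic gradient, so the two runs coincide. In that case, a query with $r_J\le1/2$ must be chosen at counter value $J+1$. For large $d$, the auxiliary run therefore completes stages $1,\dots,J$ at total cost at most $4\mathcal I$ with probability at least $1/4$. Every stage lasts at least one round, so $T\ge J$.

**(iii) Reduction to Lemma 4.** On this event, at least half of the stages both last at most $\tau=\lfloor4T/J\rfloor$ rounds and cost at most $\mathcal B=16\mathcal I/J$. Hence some fixed stage $j$ is entered and completed within these limits with probability at least $1/8$.

Condition on the seed, the parameters $(v_k,\theta_k)_{k<j}$, all noise components $\xi^k$ with $k<j$, and the run until stage $j$ is entered. This does not change the laws of $\theta_j$, the later components $\xi^j$, or the later channel randomness. By averaging, we can fix the conditioned variables so that the probability is still at least $1/8$.

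Each agent can now compute its answers under $\bar F^{(j)}$ from the samples $\theta_j+\gamma\xi^j$. Let the agents do so for $\tau$ rounds, recording the $y$-part of each next query as a guess. This is a strategy for the task of Lemma 4, and it agrees with the auxiliary run until stage $j$ ends. It thus succeeds with budget $\mathcal B$ with probability at least $1/8$. Moreover,
$$s_0=\frac{\gamma^2}{\tau+1}\ge\frac{\gamma^2J}{5T}\ge cs.$$
Lemma 4 gives
$$\mathcal I\ge c\,dKs\ \text{ on every graph},\qquad\mathcal I\ge c\,dKs\log(2+s/\ell)\ \text{ on a spider}.\tag{15}$$
Since $\gamma^2\le CsT$, all requirements on $d$ are polynomial in $n,T,K,s$.

**(iv) Paths and rings.** A path is a spider with one leg. For identical data distributions, a $T$-round protocol on a ring can be simulated in $2T$ rounds on a path with $\lceil n/2\rceil$ agents. Path agent $i$ plays ring agents $i$ and $n+1-i$, and is idle in any unused round. The accuracy and the cost are preserved, and $s$ is halved. Thus (15) holds on rings with $\ell=1$.

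**(v) The channels.** For $\mathcal C_\star$, let $Q$ be the law of $\mathcal C_\star(0)$. Then $\kappa(u)=d\|u\|^2/(2\mathsf E_0)$, so (15) holds for every $\mathcal I>d\,\mathsf E/(2\mathsf E_0)$. This proves the theorem.

For the transformed compressor of Remark 6, take $Q$ to be its output law at the input $0$. This multiplies $\kappa$ by $1-q$. For the binary strings $w$ of Remark 4, take $Q(w)=2^{-2|w|-1}$. Then $\kappa(w)=(2|w|+1)\log2$, and the additive total $nT\log2$ is negligible in (15) for large $d$. ∎

## Appendix E. The Proof of Theorem 3

Here $s=n/A^2$ and $K=\sqrt{nTL_f\Delta}/(A\sigma)$.

**(i) Lower bounds.** Theorem 2 gives the first three rows and the case $D=1$. For $D\ge2$, take a spider whose legs have length at most $\lfloor D/2\rfloor$, with $\ell=\lceil(n-1)/\lfloor D/2\rfloor\rceil\le4n/D$ legs. Its diameter is at most $D$, and $\log(2+s/\ell)\ge\log(2+D/(4A^2))$. For fixed $A$, this is of order $\log(1+D)$.

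**(ii) Upper bounds.** Theorem 1 uses $CT/A^2+\mathcal O(\sqrt T)$ rounds, which is at most $T$ for large $A$ and $T$. Also $\log z_0=o(K)$. It remains to bound $\Lambda_{\mathcal T}$.

In a breadth-first tree of a graph of diameter at most $D$, we have $\sum_in_i\le n(D+1)$. Jensen's inequality gives $\Lambda_{\mathcal T}\le\log(2D+2)$. This covers every row except the torus.

For the torus, label the vertices by $(a,b)\in\{0,\dots,\sqrt n-1\}^2$. Let $\mathrm{val}(a)$ be the exponent of $2$ in $a$, with $\mathrm{val}(0)=\infty$. Let the parent of $(a,b)\ne(0,0)$ be $(a,b-1)$ if $\mathrm{val}(a)\ge\mathrm{val}(b)$, and $(a-1,b)$ otherwise. This defines a spanning tree.

The *rank* $\max\{\mathrm{val}(a),\mathrm{val}(b)\}$ does not decrease from child to parent. The subtree of a vertex of finite rank $j$ therefore avoids every row and column indexed by a multiple of $2^{j+1}$. Being connected, it has at most $4^{j+1}$ vertices. At most $2n2^{-j}$ vertices have rank $j$, and at most $2\sqrt n$ have infinite rank. Hence
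$$\Lambda_{\mathcal T}\le\sum_{j\ge0}2^{1-j}\log(2\cdot4^{j+1})+\frac{2\log(2n)}{\sqrt n}\le C.\qquad∎$$

## References

[1] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," *NeurIPS*, 2017.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[4] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[5] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," arXiv:2210.07863, 2022.

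[6] A. Koloskova, T. Lin, S. U. Stich, and M. Jaggi, "Decentralized deep learning with arbitrary communication compression," *ICLR*, 2020.

[7] R. Islamov, Y. Gao, and S. U. Stich, "Towards faster decentralized stochastic optimization with communication compression," arXiv:2405.20114, 2024.

[8] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665, 2022.

[9] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[10] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[11] Y. Liao *et al.*, "A robust compressed push-pull method for decentralized nonconvex optimization," arXiv preprint, 2024.

[12] F. Li, L. Xu, X. Yi, G. Wen, Y. Shi, and T. Yang, "Distributed seeking for fixed points of biased stochastic operators: A communication-efficient approach," arXiv:2605.07633, 2026.

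[13] A. Xie, X. Ren, X. Yi, T. Yang, and X. Wang, "Compressed distributed stochastic nonconvex optimization with differential privacy," arXiv:2603.21640, 2026.

[14] Y. Zhang, J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Information-theoretic lower bounds for distributed statistical estimation with communication constraints," *NeurIPS*, 2013.

[15] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[16] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," *ISIT*, 2021.

[17] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network linear function computation and consensus: Distortion accumulation and sequential reverse water-filling," *IEEE Trans. Inf. Theory*, 2017.

[18] M. Braverman, S. Garg, and D. P. Woodruff, "The coin problem with applications to data streams," *FOCS*, 2020.

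[19] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang, "A new information complexity measure for multi-pass streaming with applications," *STOC*, 2024.

[20] P. Richtárik, I. Sokolov, and I. Fatkhullin, "EF21: A new, simpler, theoretically better, and practically faster error feedback," *NeurIPS*, 2021.

[21] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[22] Z. Zukerman, B. Hamoud, and K. Y. Levy, "Beyond communication overhead: A multilevel Monte Carlo approach for mitigating compression bias in distributed learning," *ICML*, 2025.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.
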